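# The Benefit of Simultaneous Location in Random Meet-in-the-Middle Service Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$ facilities of a meet-in-the-middle service system can be chosen together with the meeting sites (*simultaneous location*), or beforehand by solving a $k$-center problem (*sequential location*). Worrell, Lamperski, and Maillart measured the resulting reduction in maximum travel cost experimentally. We ask what this reduction converges to when $n$ clients are drawn uniformly from the unit square, agents pay Euclidean distance, and clients pay $\lambda\ge1$ times as much. No instance has a relative reduction above $1/(1+\lambda)$. We prove that random instances attain this bound in the limit when $2n/\ln n\le k=o(n)$, whichever optimal $k$-center solution is used. The reduction vanishes when $k\to\infty$ with $k=o(n/\ln n)$, and it converges to a positive constant when $k/n\to\gamma\in(0,1)$. For $k$ of order $n/\ln n$, we find the transition curve explicitly for the worst $k$-center solution that is within a slowly growing number of facilities of optimal. For exactly optimal solutions, the curve is an upper bound. The curve comes from a sharp area inequality for unions of disks.

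## 1 Introduction

A planner who lets clients and agents meet between home and facility must decide when to take those meetings into account. The simplest course is to place the facilities with a classical model and add meeting sites afterwards. Worrell, Lamperski, and Maillart [9] introduced the *meet-in-the-middle $k$-center problem*, which makes both decisions at once, and compared the two approaches.

Their two experiments point in different directions. On 100 random clients in a square, simultaneous location saves about 15% when facilities are few and travel costs are equal, and about 8% when clients pay twice as much as agents. These savings shrink as $k$ grows. In their Ghana case study, the number of districts that benefit increases as $k$ goes from 1 to 3.

We ask how the benefit depends on $k$ in a large random system. There is a good reason to expect no benefit at all. If clients filled the region, then every trip could be split at the ideal point, and a best $k$-center solution would also be a best meet-in-the-middle solution.

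This reasoning can fail even when the number of clients per facility tends to infinity. The objective is a maximum, so one client with no convenient meeting site determines the cost. Such clients can appear once there are only about $\ln n$ clients per facility. They are rare, and a simultaneous planner can afford to give each of them a facility. A sequential planner has no reason to do so.

### 1.1 Summary of contributions

Agent costs are Euclidean distances, and client costs are $\lambda\ge1$ times as large. We summarize the results for uniform clients in the unit square. The theorems allow any continuous positive density on the square. All limits are in probability.

**The worst case is typical.** If $2n/\ln n\le k=o(n)$, then the reduction tends to its largest possible value $1/(1+\lambda)$ for every optimal $k$-center solution (Theorem 4.2). In the two cost settings tested in [9], the limits are $1/2$ and $1/3$.

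**An explicit transition.** For $k\to\infty$ with $k=o(n)$, the reduction is asymptotically at most an explicit function of $k\ln n/n$, which increases continuously from $0$ to $1/(1+\lambda)$ (Theorem 4.1).

- **Nearly optimal first stage.** Some $k$-center solution that wastes only a bounded number of facilities attains this function to any prescribed accuracy.
- **Optimal first stage.** For $\lambda=1$ and the worst optimal $k$-center solution, the threshold for a reduction of $1/2$ is sharp. It lies at $k\sim(2\pi/\sqrt{27})\,n/\ln n$.

**Linearly many facilities.** If $k/n\to\gamma\in(0,1)$, then the reduction converges to a positive constant, the same for all optimal $k$-center solutions. The constant tends to $1/(1+\lambda)$ as $\gamma\to0$ and to $0$ as $\gamma\to1$ (Theorem 4.3).

**Repair.** For $k\to\infty$ with $k=o(n)$, adding $o(k)$ facilities to a sequential design brings its cost within a factor $1+\varepsilon$ of the simultaneous optimum, with high probability (Proposition 3.1).

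## 2 Problem statement and related work

Subsection 2.1 defines the quantity we study, Subsection 2.2 fixes the scaling, and Subsection 2.3 discusses earlier results.

### 2.1 Simultaneous and sequential location

Let $p$ be a continuous probability density on $Q=[0,1]^2$ with minimum $p_0>0$. The client set $X$ consists of $n$ independent samples from $p$. Fix $\lambda\ge1$, and let $1\le k<n$. Travel between $x$ and $y$ costs an agent $|x-y|$ and costs a client $\lambda|x-y|$. The test bed of [9] has $p\equiv1$ and $\lambda\in\{1,2\}$.

For a finite nonempty $F\subset\mathbb R^2$, let $g_F(y):=\min_{f\in F}|y-f|$. For facilities $F\subseteq X$, define

$$\operatorname{rad}(F):=\max_{x\in X}g_F(x),\qquad \operatorname{cost}(F):=\max_{x\in X}\min_{y\in X}\max\{\lambda|x-y|,\,g_F(y)\}.$$

Here $y$ is the place where $x$ is served, possibly $x$ itself or a facility. By [9, Theorem 3.2], $\operatorname{cost}(F)$ is the maximum travel cost after meeting sites are located optimally for $F$. Adding facilities increases neither quantity.

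Put $\sigma:=\lambda/(1+\lambda)$. The triangle inequality and the choice $y=x$ give

$$\sigma\operatorname{rad}(F)\le\operatorname{cost}(F)\le\operatorname{rad}(F).\tag{1}$$

Let $R_k$ and $\mathrm{OPT}_k$ be the minima of $\operatorname{rad}(F)$ and $\operatorname{cost}(F)$ over $F\subseteq X$ with $|F|=k$. The *reduction* relative to a set $F$ of $k$ facilities is

$$\Delta(F):=1-\frac{\mathrm{OPT}_k}{\operatorname{cost}(F)}.$$

For $0\le m<k$, define

$$\mathcal F_m:=\{F\subseteq X:\ |F|=k,\ \operatorname{rad}(F)\le R_{k-m}\},\qquad \Delta_m:=\max_{F\in\mathcal F_m}\Delta(F).$$

Thus $\mathcal F_0$ consists of the optimal $k$-center solutions, which are the first-stage solutions used in [9]. We think of the members of $\mathcal F_m$ as wasting at most $m$ facilities. By (1), every instance satisfies

$$\Delta_0\le1-\sigma=\frac1{1+\lambda}.$$

### 2.2 Facility regimes

We let $n\to\infty$ with $k=k(n)$. In the *linear regime*, $k/n\to\gamma\in(0,1)$. In the *sublinear regime*, $k\to\infty$ and $k=o(n)$, and we set

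$$\rho:=\Big(\frac{2}{\sqrt{27}\,k}\Big)^{1/2},\qquad \kappa_n:=\frac{\ln n}{p_0n\rho^2}=\frac{\sqrt{27}}{2}\cdot\frac{k\ln n}{p_0n}.$$

The choice of $\rho$ comes from Kershner's theorem [4]: as $r\to0$, the least number of disks of radius $r$ that cover $Q$ is $(1+o(1))\,2/(\sqrt{27}\,r^2)$, and the hexagonal covering achieves this asymptotically. Informally, $\kappa_n\rho^2$ is the area of the largest regions without clients.

We write $B(x,r)$ for a closed disk, $|E|$ for the area of a region, and $e:=(1,0)$. "W.h.p." means with probability tending to one. Implicit constants may depend on all fixed parameters.

### 2.3 Related work

**Meeting in the middle.** The model and the quantity $\Delta(F)$ are from [9], where the comparison is empirical. That paper also gives a greedy algorithm whose guarantee in our setting is 2 for $\lambda=1$ and 3 for $\lambda>1$. We know of no earlier probabilistic analysis of the model.

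**Random location problems.** Papadimitriou [6] introduced the honeycomb heuristic for random $k$-median instances. Zemel [10] found the asymptotic $k$-center value for $k=o(n/\ln n)$. Bonato et al. [2] and Mitsche and Penrose [5] study the closely related domination number of random geometric graphs, and [5] covers both of our regimes. The asymptotics of $R_k$ below, and the method of patching a lattice covering, belong to this line of work. These results concern optimal values. Our question concerns how the optimizers of one objective perform under another.

**Empty regions and unions of disks.** Our treatment of empty regions follows the standard analysis of isolated vertices in random geometric graphs [7]; see also the survey [8]. Lemma 3.1 is in the spirit of the Kneser–Poulsen inequalities [1], and its proof was suggested by Csikós's use of Voronoi cells to track moving balls [3].

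## 3 First principles

We determine the optimal values in Subsection 3.1. In Subsection 3.2, we find the smallest empty region that deprives a client of a good meeting site. Subsection 3.3 shows when such regions occur.

### 3.1 Optimal values

**Proposition 3.1.** *In the sublinear regime, the following hold.*

*(i) $R_k/\rho\to1$ and $\mathrm{OPT}_k/\rho\to\sigma$ in probability.*

*(ii) Fix $\varepsilon>0$ and let $m=o(k)$. There is a set $X'\subseteq X$ of expected size $O(n\exp(-\Omega(n/k)))=o(k)$ such that, w.h.p., $\operatorname{cost}(F\cup X')\le(1+\varepsilon)\mathrm{OPT}_k$ for all $F\in\mathcal F_m$.*

*Proof.* Fix $\eta\in(0,1/4)$. Divide $Q$ into congruent square *cells* of diameter between $\eta\rho/2$ and $\eta\rho$. There are $O(k)$ cells, and each is empty of clients with probability at most $\exp(-\Omega(n/k))$.

Let $X'$ consist of the clients $x$ for which $B(x,3\rho)$ meets an empty cell. This disk meets $O(1)$ cells, so $X'$ has the stated expected size. By Markov's inequality, both $|X'|$ and the number of empty cells are $o(k)$ w.h.p.

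We claim that

$$\operatorname{cost}(F)\le\sigma\operatorname{rad}(F)+\lambda\eta\rho\qquad\text{if }F\supseteq X'\text{ and }\operatorname{rad}(F)\le2\rho.\tag{2}$$

Take a client $x\notin X'$ and a nearest facility $f$. Let $z$ be the point of the segment $xf$ with $\lambda|x-z|=|z-f|=\sigma|x-f|$. The cell of $z$ contains a client, and meeting there proves (2).

For the upper bounds, cover $Q$ with $(1+o(1))k/(1+\eta)^2$ disks of radius $(1+\eta)\rho$. By projection, we may assume that their centers lie in $Q$. For each center whose cell is nonempty, open a facility in that cell. Also open $X'$. This uses at most $k$ facilities w.h.p. and has radius at most $(1+2\eta)\rho$. Hence

$$R_k\le(1+2\eta)\rho,\qquad \mathrm{OPT}_k\le\sigma(1+2\eta)\rho+\lambda\eta\rho.$$

For the lower bounds, suppose that $R_k\le(1-2\eta)\rho$. Disks of radius $(1-\eta)\rho$ around an optimal solution cover all nonempty cells. With one more disk per empty cell, w.h.p. we cover $Q$ using $k+o(k)$ such disks, contradicting Kershner's theorem. So $R_k>(1-2\eta)\rho$ w.h.p. Also, $\mathrm{OPT}_k\ge\sigma R_k$ by (1). Since $\eta$ is arbitrary, (i) follows.

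Part (i) applied to $k-m$ gives $R_{k-m}/\rho\to1$. Thus (ii) follows from (2) for small enough $\eta$. □

### 3.2 Blocking regions

For $s\in[\sigma,1]$, put

$$a:=s/\lambda,\qquad b:=s,\qquad \delta:=a+b-1,$$

so that $0\le\delta\le a\le b\le1$. At cost $s$, a client can travel distance $a$ and an agent can travel distance $b$. Define the *blocking region* of a finite set $F\subset\mathbb R^2$ by

$$E_s(F):=\{y\in B(0,a):g_F(y)\le b\}\ \cup\ \{y\in B(0,\delta):g_F(y)>1\}.$$

Suppose that $\operatorname{rad}(F)\le1$ and that a client at the origin cannot be served at cost $s$. Then $E_s(F)$ contains no client. A client in the first part would be a usable meeting site, and a client in the second part would violate the radius bound.

Let $L(u,v)$ be the area of $B(0,u)\cap B(e,v)$. A single facility at distance 1 gives a blocking region of area

$$A(s):=|E_s(\{e\})|=L(a,b)+\pi\delta^2-L(\delta,1).\tag{3}$$

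Both parts of $E_s(\{e\})$ grow with $s$, the first strictly. Hence $A$ is continuous and strictly increasing, with $A(\sigma)=0$ and $A(1)=\pi/\lambda^2$.

Further facilities enlarge the first part of the blocking region and shrink the second. The next lemma shows that no arrangement does better than a single facility.

**Lemma 3.1.** *If $F\subset\mathbb R^2$ is finite and $g_F(0)\le1$, then $|E_s(F)|\ge A(s)$.*

*Proof.* List $F$ as $f_1,\dots,f_N$ in order of nondecreasing norm. Let $f_0$ be a unit vector with $f_1=|f_1|f_0$. For $0\le i\le N$, define

$$P_i:=\big(B(0,\delta)\cap B(f_i,1)\big)\setminus\bigcup_{j<i}B(f_j,1),\qquad P_i':=\big(B(0,a)\cap B(f_i,b)\big)\setminus\bigcup_{j<i}B(f_j,b).$$

Write $h_r(z):=\sqrt{r^2-z^2}$. If $r\le r'$, $t\ge0$, and $(u,z)\in B(0,r)$, then

$$(u,z)\in B((t,0),r')\iff u+h_{r'}(z)\ge t,\tag{4}$$

because the other required inequality, $u\le t+h_{r'}(z)$, is automatic.

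Since $|f_1|\le1$, (4) gives $P_0\subseteq B(f_1,1)$ and $P_0'\subseteq B(f_1,b)$. So adding $f_0$ to $F$ does not change the blocking region, and

$$|E_s(F)|=\sum_{i\ge0}|P_i'|+\pi\delta^2-\sum_{i\ge0}|P_i|=A(s)+\sum_{i\ge1}\big(|P_i'|-|P_i|\big).$$

For the same reason, $j=0$ can be omitted from the definitions of $P_i$ and $P_i'$ when $i\ge2$.

Fix $i\ge1$. It suffices to find an area-preserving injection of $P_i$ into $P_i'$. Rotate so that $f_i=(|f_i|,0)$, with $f_0=e$ if $i=1$. On $B(0,\delta)$, consider the shear

$$T(u,z):=\big(u+h_1(z)-h_b(z),\ z\big).$$

It is injective, preserves area, and moves points weakly to the right. The function $r\mapsto h_r(z)$ is concave, and $\delta+1=a+b$, so $h_\delta+h_1\le h_a+h_b$. Therefore $T$ maps $B(0,\delta)$ into $B(0,a)$.

Let $y=(u,z)\in P_i$, and put $t:=u+h_1(z)$ and $q:=(t,0)$. Then $Ty=(t-h_b(z),z)$, so $|y-q|=1$ and $|Ty-q|=b$. By (4), we have $t\ge|f_i|$, and hence $Ty\in B(f_i,b)$. We consider two cases.

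*Case 1.* Suppose that $i=1$. Since $y\notin B(f_0,1)$, (4) gives $t<1$. By (4) again, $Ty\notin B(f_0,b)$.

*Case 2.* Suppose that $i\ge2$, and let $1\le j<i$. The first coordinate of $f_j$ is at most $|f_j|\le|f_i|\le t$. So the affine function $v\mapsto|v-f_j|^2-|v-q|^2$ does not decrease as $v$ moves to the right. It follows that

$$|Ty-f_j|^2-b^2\ge|y-f_j|^2-1>0.$$

In both cases, $Ty\in P_i'$. □

We also need a version for clients near a side or corner of $Q$.

**Lemma 3.2.** *Let $K$ be the plane, a closed half-plane, or a closed quadrant, and let $j=0,1,2$, respectively. If $F$ is finite, $F\cup\{0\}\subset K$, and $g_F(0)\le1$, then $|E_s(F)\cap K|\ge2^{-j}A(s)$.*

*Proof.* Let $\phi$ fold the plane onto $K$ by reflections in the boundary lines of $K$, and let $F':=\phi^{-1}(F)$. Then $g_{F'}=g_F\circ\phi$ and $|\phi(y)|\le|y|$. So $\phi$ maps $E_s(F')$ into $E_s(F)\cap K$. Since $\phi$ is an isometry on each of $2^j$ pieces, the claim follows from Lemma 3.1 applied to $F'$. □

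### 3.3 Local patterns

A *pattern* is a finite list of Borel subsets of $B(0,5)$ of positive area. It consists of a set $W$, pairwise disjoint sets $U_i\subseteq W$, and pairwise disjoint sets $Z_j$ that do not meet $W$.

The pattern *occurs at scale $r$* if, for some $o\in Q$, the set $(X-o)/r$ has exactly one point in each $U_i$, no other point in $W$, and at least one point in each $Z_j$.

**Lemma 3.3.** *A fixed pattern occurs w.h.p. at a deterministic scale $r=r(n)$ provided that*

$$\liminf nr^2>0\qquad\text{and}\qquad\limsup\frac{p_0|W|nr^2}{\ln n}<1.$$

*Proof.* See Appendix A.1. □

## 4 The benefit of simultaneous location

We derive the transition curve in Subsection 4.1, treat exactly optimal $k$-center solutions in Subsection 4.2, and turn to the linear regime in Subsection 4.3.

### 4.1 The transition curve

With $A$ as in (3), define for $\kappa\in[0,\infty]$

$$s_\kappa:=A^{-1}\big(\min\{\kappa,\pi/\lambda^2\}\big),\qquad\Psi(\kappa):=1-\frac{\sigma}{s_\kappa}.$$

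The function $\Psi$ increases continuously from $\Psi(0)=0$ to $\Psi(\pi/\lambda^2)=1/(1+\lambda)$ and is constant afterwards. For $\lambda=1$, it takes the values $1/6$, $3/8$, and $1/2$ at $\kappa\approx0.16$, $\kappa\approx1.16$, and $\kappa=\pi$.

**Theorem 4.1.** *In the sublinear regime, suppose that $\kappa_n\to\kappa\in[0,\infty]$ and $0\le m=o(k)$. Fix $\varepsilon>0$.*

*(i) W.h.p., $\Delta_m\le\Psi(\kappa)+\varepsilon$.*

*(ii) There is a constant $m_0=m_0(\lambda,\kappa,\varepsilon)$ such that, if $m\ge m_0$, then w.h.p. $\Delta_m\ge\Psi(\kappa)-\varepsilon$.*

*In particular, $\Delta_m\to\Psi(\kappa)$ in probability if also $m\to\infty$, however slowly.*

By Proposition 3.1, $\mathrm{OPT}_k/\rho\to\sigma$ and $R_{k-m}/\rho\to1$. So it suffices to compare $\max_{F\in\mathcal F_m}\operatorname{cost}(F)/\rho$ with $s_\kappa$. The sets $F$ depend on the whole sample, and Lemma 3.1 lets us handle all of them at once.

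*Proof of Theorem 4.1(i).* If $s_\kappa=1$, the bound follows from (1). Otherwise, fix $s\in(s_\kappa,1)$, so that $A(s)>\kappa$. Fix $\eta\in(0,1/4)$, use the cells from the proof of Proposition 3.1, and put $r:=(1+2\eta)\rho$. W.h.p., every $F\in\mathcal F_m$ has radius at most $(1+\eta)\rho$.

Suppose that such an $F$ cannot serve some client $x$ at cost $sr+\lambda\eta\rho$. Consider the rescaled blocking region

$$E:=x+rE_s\big((F-x)/r\big)\subseteq B(x,r).$$

Every cell that meets $E$ is empty. Indeed, a client in a cell meeting the first part of $E$ would be a meeting site of cost at most $sr+\lambda\eta\rho$. A client in a cell meeting the second part would be farther than $r-\eta\rho\ge\operatorname{rad}(F)$ from $F$.

For large $n$, the disk $B(x,r)$ meets $j\in\{0,1,2\}$ sides of $Q$, and these are adjacent if $j=2$. By Lemma 3.2, the cells meeting $E$ have total area at least $2^{-j}A(s)\rho^2$.

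For each $j$, there are $O(k^{1-j/2})$ possibilities for the cell containing $x$. Given that cell, there are $O(1)$ possibilities for the collection of cells meeting $E$. A fixed collection of at least this area is empty with probability at most

$$\exp\big(-2^{-j}A(s)p_0n\rho^2\big)=n^{-2^{-j}A(s)/\kappa_n}.$$

For some $\beta>0$ and all large $n$, we have $A(s)/\kappa_n\ge1+\beta$. The union bound is therefore

$$O\big(kn^{-(1+\beta)}+k^{1/2}n^{-(1+\beta)/2}+n^{-(1+\beta)/4}\big)=o(1).$$

So w.h.p. every $F\in\mathcal F_m$ has cost at most $sr+\lambda\eta\rho$. Taking $s$ close to $s_\kappa$ and $\eta$ small completes the proof. □

*Proof of Theorem 4.1(ii).* The claim is trivial if $\kappa=0$. Otherwise, fix $s\in(\sigma,s_\kappa)$, so that $A(s)<\kappa$. We find an empty region close to the extremal one and rebuild an optimal solution around it.

For $\tau>0$, define

$$W:=\big(B(0,a)\cap B(e,b)\big)\cup\big(B(0,\delta+2\tau)\setminus B(e,1-2\tau)\big),\qquad U_1:=B\big(\tfrac32\tau e,\tfrac14\tau\big).$$

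As $\tau\to0$, we have $|W|\to A(s)$. Take $\tau$ small enough that $|W|<\kappa$ and $s<1-3\tau$. Then $U_1\subseteq W\subseteq B(0,s+2\tau)$.

Let $S$ be a finite subset of the annulus $\{a+b\le|y|\le4\}$ such that every point of the annulus is within $\tau$ of $S$. Let the $Z_j$ be pairwise disjoint disks of radius at most $\tau$ centered at the points of $S\cup\{e\}$. They do not meet $W$. Set $m_0:=|S|+1$.

By Lemma 3.3, this pattern occurs w.h.p. at scale $r:=(1-\tau)\rho$. We work in its rescaled coordinates, in which $1\le R_{k-m}\le2$ w.h.p. Let $x$ be the client in $U_1$. Choose one client from each $Z_j$ to form a set $G$, and let $f\in G$ be the client chosen near $e$.

Start with an optimal $(k-m)$-center solution. Delete its facilities of norm less than $a+b$, and add $G$. Then add clients of norm at least $a+b$ until there are $k$ facilities, and call the result $F$. Enough such clients exist w.h.p.: the excluded disk misses the left or right third of the square, and each third contains $\Omega(n)$ clients.

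To see that $F\in\mathcal F_m$, consider a client $y$.

- If $|y|>4$, then its nearest original facility has norm greater than $2\ge a+b$ and was not deleted.
- If $\delta+2\tau\le|y|\le4$, then $y$ is within $1-2\tau$ of the annulus, and hence within 1 of $G$.
- If $|y|<\delta+2\tau$, then $y=x$ or $y\in B(e,1-2\tau)$. Either way, $|y-e|\le1-\tau$, so $|y-f|\le1$.

Now suppose that $x$ can be served at cost $s-3\lambda\tau$ by meeting at a client $y$. Then $|y|\le a-\tau$. Every facility other than $f$ has norm at least $a+b-\tau$, so it is at distance at least $b$ from $y$. The agent must therefore come from $f$, which gives $|y-e|\le b$. Thus $y\in W$, and so $y=x$. This contradicts $|x-e|>1-2\tau>b$.

In the original coordinates, $\operatorname{cost}(F)\ge(s-3\lambda\tau)(1-\tau)\rho$. Taking $s$ close to $s_\kappa$ and then $\tau$ small completes the proof. □

### 4.2 Optimal first-stage solutions

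An exactly optimal solution has no spare facilities with which to carry out this construction. With larger empty regions, none are needed.

**Theorem 4.2.** *In the sublinear regime, the following limits hold in probability.*

*(i) If $\liminf\kappa_n>\pi$, then $\max_{F\in\mathcal F_0}\Delta(F)\to1/(1+\lambda)$.*

*(ii) If $\liminf\kappa_n>4\pi/3+\sqrt3/2$, then $\min_{F\in\mathcal F_0}\Delta(F)\to1/(1+\lambda)$.*

For uniform clients, the condition in (ii) holds when $k\ge2n/\ln n$, because $\sqrt{27}>4\pi/3+\sqrt3/2$. For $\lambda=1$, the constant $\pi$ in (i) is best possible by Theorem 4.1(i).

The theorem follows from the next lemma. It says that adding meeting sites afterwards does asymptotically no better than sending an agent to every client.

**Lemma 4.1.** *Let $r=r(n)$ be deterministic, with $R_k/r\to1$ in probability and $\liminf nr^2>0$. Put $\ell:=\limsup p_0nr^2/\ln n$.*

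*(i) If $\pi\ell<1$, then $\max_{F\in\mathcal F_0}\operatorname{cost}(F)/R_k\to1$ in probability.*

*(ii) If $(4\pi/3+\sqrt3/2)\ell<1$, then the same holds for the minimum over $\mathcal F_0$.*

*Proof.* For small $\tau>0$, let $v:=(1-4\tau)e$, $U_1:=B(0,\tau)$, and $U_2:=B(v,\tau)$. For (i), take $W:=B(0,1+2\tau)$. For (ii), take $W:=B(0,1+2\tau)\cup B(v,1+2\tau)$. As $\tau\to0$, the areas tend to $\pi$ and $4\pi/3+\sqrt3/2$, respectively. So for small $\tau$, the pattern occurs at scale $r$ w.h.p.

In its coordinates, $1-\tau<R_k<1+\tau$ w.h.p. Let $x\in U_1$ and $y\in U_2$ be its two clients, so that $1-6\tau\le|x-y|<R_k$.

For (i), $y$ is the only other client within $R_k$ of $x$. Take $F\in\mathcal F_0$. If $x\in F$, replace it by $y$, or by any client outside $F$ if $y\in F$ already. The result is an optimal solution without $x$.

For (ii), $x$ and $y$ are each other's only neighbors within $R_k$. Suppose that some $F\in\mathcal F_0$ contains both. Then $F\setminus\{x\}$ has radius at most $R_k$. Pairwise distances are almost surely distinct, so at most one client is at distance exactly $R_k$ from this set. Adding that client, if there is one, gives radius less than $R_k$ with at most $k$ facilities. This is impossible, so every $F\in\mathcal F_0$ omits $x$ or $y$.

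In either case, the omitted client is at distance at least $1-6\tau$ from all other clients. Whether it travels or an agent travels to it, the cost is at least $1-6\tau$. Since $\tau$ is arbitrary, the lemma follows from (1). □

*Proof of Theorem 4.2.* Apply Lemma 4.1 with $r=\rho$, and use $\mathrm{OPT}_k/R_k\to\sigma$ from Proposition 3.1. □

### 4.3 The linear regime

**Theorem 4.3.** *For each $\gamma\in(0,1)$, there is a constant $\Gamma(\gamma)>0$, depending also on $p$ and $\lambda$, such that if $k/n\to\gamma$, then*

$$\max_{F\in\mathcal F_0}|\Delta(F)-\Gamma(\gamma)|\to0\quad\text{in probability}.$$

*Moreover, $\Gamma(\gamma)\to1/(1+\lambda)$ as $\gamma\to0$, and $\Gamma(\gamma)\to0$ as $\gamma\to1$.*

Let $N_1(r)$ be the least number of facilities with radius at most $r$. Let $N_2(r)$ be the least number with cost at most $r$. We need the following properties of these counts.

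**Lemma 4.2.** *For $i=1,2$ and $t>0$, the ratio $N_i(t/\sqrt n)/n$ converges in probability to a constant $\varphi_i(t)$. Furthermore:*

*(i) Each $\varphi_i$ is strictly decreasing and tends to $0$ as $t\to\infty$.*

*(ii) As $t\to0$, we have $1-\varphi_i(t)\sim\frac{\pi t^2}{2}\int_Qp^2$.*

*(iii) The function $\varphi_1$ is continuous, and for each $t>0$ there is $t'\in(0,t)$ with $\varphi_2(t')<\varphi_1(t)$.*

*Proof.* See Appendix A.2. □

*Proof of Theorem 4.3.* Let $t_i:=\inf\{t:\varphi_i(t)\le\gamma\}\in(0,\infty)$. By strict monotonicity, $\varphi_i(t)>\gamma$ for $t<t_i$ and $\varphi_i(t)<\gamma$ for $t>t_i$.

We have $R_k\le r$ if and only if $N_1(r)\le k$, and $\mathrm{OPT}_k\le r$ if and only if $N_2(r)\le k$. Hence $\sqrt nR_k\to t_1$ and $\sqrt n\,\mathrm{OPT}_k\to t_2$ in probability. Lemma 4.1(ii) applies with $r=t_1/\sqrt n$ and $\ell=0$. This proves the convergence, with

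$$\Gamma(\gamma):=1-t_2/t_1.$$

By Lemma 4.2(iii), $\varphi_1(t_1)=\gamma$ and $t_2<t_1$, so $\Gamma(\gamma)>0$. As $\gamma\to1$, parts (i) and (ii) show that $t_1^2$ and $t_2^2$ are both asymptotic to $2(1-\gamma)/(\pi\int_Qp^2)$. Thus $\Gamma(\gamma)\to0$.

Finally, let $\gamma_j\to0$. Choose increasing $n_j$ so large that $k_j:=\lceil\gamma_jn_j\rceil\ge j$ and, with probability at least $1/2$, the ratio $\mathrm{OPT}_{k_j}/R_{k_j}$ is within $1/j$ of $1-\Gamma(\gamma_j)$. The sequence $(n_j,k_j)$ is in the sublinear regime, so Proposition 3.1 gives $1-\Gamma(\gamma_j)\to\sigma$. □

## 5 Discussion

For random planar clients with proportional travel costs, the benefit of simultaneous location is not monotone in the number of facilities. It vanishes for $1\ll k\ll n/\ln n$, reaches its worst-case value for $n/\ln n\ll k\ll n$, and becomes small again when $k/n$ is near 1. This agrees qualitatively with both trends reported in [9], although our results give no numerical prediction at the sample sizes used there.

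The transition depends on the density only through its minimum. This supports the suggestion in [9] that remote locations drive the benefit. In the sublinear regime, the loss is also cheap to correct, since Proposition 3.1 removes it with $o(k)$ extra facilities.

Two questions remain.

**Exact optimality inside the transition.** For $0<\kappa\le\pi$, we prove only the upper bound $\Psi(\kappa)$ on $\Delta_0$. The matching lower bound uses spare facilities. We do not know whether $\Delta_0$ follows the same curve.

**The shape of $\Gamma$.** We determine the limits of $\Gamma$ at both ends of $(0,1)$. The experiments in [9] suggest that it is decreasing, which we have not proved.

## A Omitted proofs

### A.1 Proof of Lemma 3.3

Choose $p_1>p_0$ and $\beta>0$ such that $p_1|W|nr^2\le(1-\beta)\ln n$ for large $n$. By continuity, $p\le p_1$ on some fixed disk inside $Q$. This disk contains $\Omega(r^{-2})=\Omega(n/\ln n)$ disjoint disks of radius $5r$.

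First replace $X$ by a Poisson process of intensity $np$. In one of the small disks, let $\mu(Y)$ be the expected number of points in the scaled copy of a set $Y$. The pattern occurs there with probability

$$\exp(-\mu(W))\prod_i\mu(U_i)\prod_j\big(1-\exp(-\mu(Z_j))\big).$$

The first factor is at least $n^{-1+\beta}$. The other factors are bounded away from zero because $\liminf nr^2>0$. Disjoint disks are independent, so the pattern fails in all of them with probability at most $\exp(-\Omega(n^\beta/\ln n))$.

Conditioning on exactly $n$ points recovers $X$ and multiplies this bound by $O(\sqrt n)$. The result still tends to zero. □

### A.2 Proof of Lemma 4.2

**Convergence.** We use the following special case of [5, Theorem 2.1]. Let $\zeta$ be a nonnegative, measurable, translation-invariant function on finite planar sets, with $\zeta(\emptyset)=0$, that is bounded on subsets of $B(0,1/2)$. Suppose that for some constant $C$ and all disjoint $Y,Z$,

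$$\zeta(Y)+\zeta(Z)-C|\partial|\le\zeta(Y\cup Z)\le\zeta(Y)+\zeta(Z),\tag{5}$$

where $\partial$ is the set of points of $Y$ within distance 1 of $Z$. If $nr_n^2$ has a positive finite limit, then $\zeta(X/r_n)/n$ converges in probability to a constant.

Let $\zeta(Y)$ be the least number of facilities achieving radius (for $i=1$) or cost (for $i=2$) at most $1/2$ on the client set $Y$. By an area count, a unit disk contains at most 25 points at pairwise distances greater than $1/2$. So any clients in a unit disk can be served directly by at most 25 of their own number. This gives boundedness. Taking the union of two solutions gives the right inequality in (5).

For the left inequality, split an optimal solution for $Y\cup Z$ between $Y$ and $Z$. A client's meeting site and facility are both within distance 1 of it. Hence only clients within distance 1 of the other set can lose service. Those in $Y$ belong to $\partial$, and those in $Z$ lie in unit disks around $\partial$. So $C=26$ suffices.

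Taking $r_n=2t/\sqrt n$ proves convergence. Since $0\le N_i/n\le1$, the expectations converge as well.

For the remaining claims, let $G_t$ be the graph joining clients at distance at most $t/\sqrt n$. Because $\lambda\ge1$, every permitted trip follows an edge of $G_t$. Both counts $N_i(t/\sqrt n)$ are therefore additive over its components.

**Part (i).** For $t<t'$, the expected number of two-vertex components of $G_{t'}$ whose edge is absent from $G_t$ is $\Omega(n)$. Each needs two facilities at level $t$ and one at level $t'$. No other component of $G_{t'}$ needs more facilities at level $t'$ than at level $t$. Thus $\varphi_i(t')<\varphi_i(t)$.

Opening one facility in each nonempty cell of a grid with cell diameter at most $t/\sqrt n$ gives $\varphi_i(t)=O(t^{-2})$.

**Part (ii).** The difference $n-N_i(t/\sqrt n)$ is at most the number of edges of $G_t$ and at least the number of its two-vertex components. The expected number of edges, divided by $n$, tends to $\frac{\pi t^2}{2}\int_Qp^2$. Given the endpoints of an edge, it forms a component with probability at least $1-2\pi t^2\max p$. This proves (ii).

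**Part (iii).** The count $N_1(t/\sqrt n)$ is the domination number of $G_t$, which decreases by at most one when an edge is added. Counting edges gives $\varphi_1(t)-\varphi_1(t')=O(t'^2-t^2)$ for $t<t'$. So $\varphi_1$ is continuous.

Fix $t$, and measure lengths in units of $1/\sqrt n$. Consider collinear points $x_1,x_2,x_3,x_4$ with consecutive gaps

$$\frac{t}{2\lambda},\qquad t-\frac{t}{4\lambda},\qquad t-\frac{t}{4\lambda}.$$

A facility at $x_3$ serves all four at cost less than $t$, with $x_1$ meeting at $x_2$. No single facility gives radius at most $t$, since $|x_1-x_3|>t$ and $|x_2-x_4|>t$. These strict inequalities persist under small perturbations of the points and of $t$.

The expected number of such perturbed quadruples with no other client within distance $2t$ is $\Omega(n)$. On the remaining clients, the count for cost is at most the count for radius, by (1). Hence there is $\beta>0$ such that $\varphi_2(t')\le\varphi_1(t')-\beta$ for all $t'$ near $t$. Continuity of $\varphi_1$ completes the proof. □
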